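\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\ls}{\langle}
\newcommand{\rs}{\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Near-optimal convex regularization for uniform recovery\\ in rational unions of subspaces}
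\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the exact recovery of all the elements of a union of subspaces from a single Gaussian matrix, by minimizing a convex regularizer that depends only on the model. For $N$ subspaces of dimension $d$, non-convex decoders achieve stable recovery with $O(d+\log N)$ measurements. We show that if the subspaces are spanned by integer vectors, then a polyhedral norm succeeds with $O(d+\log N+\log H)$ measurements, where $H$ bounds the covolumes of their integer lattices. Nothing is assumed about the angles between the subspaces or about their intersections, and recovery is stable under noise and modeling error. The norm is the support function of a set of lattice points obtained by greedy deletion. As a consequence, every redundant dictionary of $p$ atoms stored with $O(\log p)$ bits per entry, however coherent, has a norm that recovers all its $k$-sparse signals from $O(k\log p)$ measurements. We also obtain the optimal rate for piecewise constant signals on graphs of bounded degree, and exact convex recovery for ReLU generative models with quantized weights. For models without arithmetic structure, the construction gives uniform recovery up to an exponentially small error.

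\medskip
\noindent\textbf{Keywords:} inverse problems, convex regularization, uniform recovery, unions of subspaces, coherent dictionaries, lattices.
\end{abstract}

\section{Introduction}

Let $x_0\in\bR^n$ be an unknown signal, observed through
\begin{equation}
y=Mx_0,
\end{equation}
where $M$ is an $m\times n$ matrix and $m$ is much smaller than $n$. We assume that $x_0$ lies in a known model $\Sigma=V_1\cup\dots\cup V_N$, a union of subspaces of dimension at most $d$. Signals that are sparse in a dictionary, piecewise constant signals and the outputs of a ReLU network all lie in such models. We estimate $x_0$ by
\begin{equation}\label{eq:min}
x^*\in\arg\min_{Mx=y}R(x),
\end{equation}
where the regularizer $R$ is chosen knowing $\Sigma$ but not $M$. Recovery is \emph{uniform} if one matrix $M$ gives $x^*=x_0$ for every $x_0\in\Sigma$.

If $R$ may be non-convex, the problem is well understood. A Gaussian matrix with $O(d+\log N)$ rows embeds $\Sigma$ stably, whatever the relative position of the subspaces \cite{BD09}, and one can take for $R$ the characteristic function of $\Sigma$. The classical convex guarantees need much more, such as near-orthogonality of the atoms or decomposability of the norm. Outside these cases the usual regularizer can be far from the non-convex rate. Signals of length $n$ with $s$ jumps have $d+\log N=O(s\log(en/s))$, yet total variation needs on the order of $\sqrt{sn}$ Gaussian measurements to recover all of them \cite{CX15}.

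Traonmilin, Gribonval and Vaiter \cite{TGV} proposed to treat $R$ as the unknown. They score a regularizer by a compliance measure, which is a decreasing function of the union of its descent cones over $\Sigma$. For two measures derived from the restricted isometry property (RIP), they prove that the $\ell^1$-norm and the nuclear norm are optimal. Those proofs start from a known candidate, and the authors identify the construction of a regularizer from the model as their main goal. The obstacle they point to is that the descent cones of a general atomic norm have no usable description. This leads to the question studied here: \textbf{given a union of subspaces in arbitrary position, can one construct a convex regularizer that recovers all of it with about as few measurements as the non-convex decoder?}

We answer positively for rational subspaces, at the cost of one additional term that measures the size of the integers describing a single subspace. In the examples above, with coefficients of logarithmic precision, this term is of the order of the usual bound on $\log N$. The construction does not require a description of the descent cones. It only arranges that there are few of them and that each one is small.

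\subsection{Related works}

\paragraph{Sampling unions of subspaces.}
Injectivity on a union of subspaces is studied in \cite{LD08}, and stable embeddings with $O(d+\log N)$ measurements in \cite{BD09}. The corresponding decoders are non-convex. They include the ideal decoder \cite{Bou14} and iterations that project onto the model \cite{BCDH10,Blu11}.

\paragraph{Design and limits of convex regularizers.}
Atomic norms \cite{CRPW12} turn a set of atoms into a convex regularizer, whose performance must then be estimated case by case. General tools for this are the statistical dimension \cite{ALMT14} and the RIP on the secant set \cite{TG18}. The closest earlier result for subspaces in arbitrary position is due to Rao, Recht and Nowak \cite{RRN12}. Their guarantee for the latent group lasso is non-uniform, and it contains factors that depend on the conditioning of the concatenated bases. A norm with near-optimal sample complexity was designed in \cite{MRD23} for the specific model of sparse low-rank matrices. On the negative side, combinations of individual norms can be very suboptimal \cite{OJFEH15}, and convex penalties can miss the Bayes error in the proportional regime \cite{CM22}. Optimal regularizers for a likelihood criterion are characterized in \cite{LOSC22}.

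\paragraph{Dictionaries, total variation and generative models.}
Uniform guarantees for $\ell^1$-synthesis assume a condition such as the RIP on the dictionary itself \cite{RSV08}. For coherent dictionaries, the rates in \cite{MBKW23} depend on the signal. The bounds of \cite{CENR11} for $\ell^1$-analysis require compressible analysis coefficients, which a signal with a sparse synthesis need not have. Signal-space greedy methods \cite{DNW13} handle any dictionary, but they rely on approximate projections onto the model. Total variation is near-optimal for images \cite{NW13}. In dimension one, the barrier of \cite{CX15} is avoided in \cite{GMS22} for a fixed signal with separated jumps. Generative models are inverted in \cite{BJPD17} by non-convex optimization.

\paragraph{Origin of the tools.}
The height of a subspace goes back to Schmidt \cite{Sch67}, and Gaussian sums over lattices are used here as in Banaszczyk \cite{Ban93}. Randomized rounding is from \cite{RT87}. Our deletion procedure adapts the classical argument that finds a subgraph of large minimum degree in a dense graph \cite[Proposition 1.2.2]{Die}. Bounding a descent cone through the distance to its polar, or through the measure of its polar, is standard \cite{CRPW12,ALMT14}. Our contribution is to combine these tools into a construction of the regularizer.

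\subsection{Contributions}

\begin{itemize}
\item In \textbf{Section~\ref{sec:setting}} we measure compliance by the Gaussian width of the union of all descent cones, and we define rational models and their heights.

\item In \textbf{Section~\ref{sec:construction}} we construct a polyhedral norm $R^\star$ from the model. For a finite union of rational subspaces, the squared width of the union of its descent cones is at most
\begin{equation}\label{eq:intro}
18\,\log\Big(2\sum_{i=1}^N 4^{\dim V_i}H(V_i)\Big),
\end{equation}
where $H(V_i)$ is the covolume of $V_i\cap\bZ^n$ (Theorem~\ref{th:main}). A number of Gaussian measurements of this order gives exact, uniform and robust recovery (Theorem~\ref{th:recovery}). The same norm can serve countably many models, for instance all sparsity levels.

\item In \textbf{Section~\ref{sec:examples}} we derive the rates of Table~\ref{tab:rates}. For piecewise constant signals on graphs of bounded degree, and for a broad class of coherent dictionaries, the width of $R^\star$ is optimal up to a constant factor among \emph{all} regularizers, convex or not.
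\end{itemize}

The results concern the number of measurements, and we do not claim that $R^\star$ can be evaluated in polynomial time. For arbitrary real subspaces we obtain approximate recovery only (Corollary~\ref{cor:real}).

\begin{table}[h]
\centering\small
\begin{tabular}{|p{4.6cm}|p{2.3cm}|p{3.7cm}|p{3.2cm}|}
\hline
Model & Non-convex & Usual convex method & This paper\\
\hline
$k$-sparse in $p\ge n$ atoms with $b$-bit entries & $k\log(ep/k)$ & $\ell^1$, under conditions on the dictionary \cite{RSV08} & $k(b+\log p)$\\
\hline
$k$-sparse in a real basis with condition number $B$ & $k\log(en/k)$ & $\ell^1$: $B^2k\log(en/k)$ \cite{ALW20} & $k\log(enB/k)$\\
\hline
$s$ jumps on a connected graph with $p$ edges & $s\log(ep/s)$ & TV: at least $\sqrt{sn}$ on a path \cite{CX15} & $s\log(ep/s)$\\
\hline
ReLU network with $k$ inputs, depth $L$, width $q$, $b$-bit weights & $kL\log q$ & -- & $kL(b+\log q)$\\
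\hline
\end{tabular}
\caption{Number of Gaussian measurements for exact and stable uniform recovery, up to universal constants.}\label{tab:rates}
\end{table}

\subsection{Notations}

We write $S(1)$ for the Euclidean unit sphere of $\bR^n$, $P_V$ for the orthogonal projection onto $V$, and $\dist$ for the Euclidean distance. The function $\iota_\Sigma$ equals $0$ on $\Sigma$ and $+\infty$ elsewhere. The letter $g$ denotes a standard Gaussian vector, and $w(T):=\bE\sup_{z\in T}\ls g,z\rs$ is the Gaussian width of $T$. A \emph{Gaussian matrix} has $m$ rows and independent centered Gaussian entries of variance $1/m$. Logarithms are natural, and $c,C$ are positive universal constants.

\section{Compliance measure and rational models}\label{sec:setting}

\subsection{A compliance measure based on the Gaussian width}

Let $R$ be finite on a union of subspaces $\Sigma$. Following \cite{TGV}, let
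\[
\sT_R(\Sigma):=\{\gamma z:\ \gamma\in\bR,\ R(x+z)\le R(x)\text{ for some }x\in\Sigma\}
\]
be the union of its symmetrized descent cones. Uniform recovery holds if and only if $\ker M\cap\sT_R(\Sigma)=\{0\}$.

\begin{definition}[Squared width of a regularizer]
We set $W_\Sigma(R):=w\big(\sT_R(\Sigma)\cap S(1)\big)^2$.
\end{definition}

The quantity $1/W_\Sigma(R)$ decreases when $\sT_R(\Sigma)$ grows, so it is a compliance measure in the sense of \cite{TGV}. By Gordon's theorem (Fact~\ref{fact:gordon}), slightly more than $W_\Sigma(R)$ Gaussian measurements give uniform recovery. The kernel of a Gaussian matrix is uniformly distributed, so $W_\Sigma(R)$ also controls the volume and Grassmannian measures of \cite[Section 2.3]{TGV}.

If $x,x'\in\Sigma$, then $R(x')\le R(x)$ or $R(x)\le R(x')$. Hence $\Sigma-\Sigma\subseteq\sT_R(\Sigma)$, as observed in \cite{TGV}, and
\begin{equation}\label{eq:ideal}
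W_\Sigma(R)\ \ge\ W_\Sigma(\iota_\Sigma)=w\big((\Sigma-\Sigma)\cap S(1)\big)^2 .
\end{equation}
This is the benchmark for every regularizer. For $N$ subspaces of dimension $d$ it is at most $C(d+\log N)$, and this order is attained by mutually orthogonal coordinate subspaces.

\subsection{Heights and graded models}

Fix a real $n\times n$ matrix $Q$ such that $\|Qx\|_2\ge\|x\|_2$ for all $x$. We call $\sL:=Q\bZ^n$ an \emph{admissible lattice}. Its dual is $\sL^*:=Q^{-T}\bZ^n$. The main case is $\sL=\sL^*=\bZ^n$. The matrix $Q$ allows us to include real changes of basis.

\begin{definition}[Height]
A nonzero subspace $V$ is \textbf{rational} if it is spanned by $V\cap\sL$. Its \textbf{height} is $H(V):=\det(E^TE)^{1/2}$, where the columns of $E$ form a $\bZ$-basis of $V\cap\sL$.
\end{definition}

\begin{lemma}[Elementary bounds on the height]\label{lem:height}
If $b_1,\dots,b_d\in\sL$ form a basis of the vector space $V$, then $1\le H(V)\le\prod_j\|b_j\|_2$.
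\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemmas}.
\end{proof}

The height is a property of one subspace. It involves no comparison between two subspaces of the model.

\begin{definition}[Graded model]\label{def:graded}
A \textbf{graded model} is a finite or countable family $(V_i,\kappa_i)_{i\in I}$, where the $V_i$ are rational subspaces of dimension $d_i\ge1$ and the real numbers $\kappa_i$ satisfy
\begin{equation}\label{eq:kraft}
\sum_{i\in I}4^{d_i}H(V_i)\,e^{-\kappa_i}\le\frac12 .
\end{equation}
We write $\Sigma(\kappa):=\bigcup_{i:\,\kappa_i\le\kappa}V_i$.
\end{definition}

Condition \eqref{eq:kraft} is a Kraft inequality, with $\kappa_i$ as the complexity of $V_i$. It forces $\kappa_i\ge\log8$. Any finite union $\Sigma=V_1\cup\dots\cup V_N$ of rational subspaces is graded by the constant choice
\begin{equation}\label{eq:Z}
\kappa_i=\log(2Z(\Sigma)),\qquad Z(\Sigma):=\sum_{j=1}^N4^{d_j}H(V_j).
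\end{equation}

\section{Construction of a near-optimal convex regularizer}\label{sec:construction}

The $\ell^1$-norm is the support function of the set $\{-1,1\}^n$. If a point $v$ of this set maximizes $\ls v,x\rs$ for some $x$ in a coordinate subspace $V$, then so does every point of the set with the same projection on $V$. These points make up a fraction $2^{-\dim V}$ of the set. Thus the subdifferential at $x$ contains one of a small number of large sets.

We look for a finite set with the same property for all the $V_i$ at once. We start from a distribution on $\sL^*$, whose projections on rational subspaces take few values, and we delete the points at which the property fails.

\subsection{A Gaussian vector rounded to the dual lattice}

Let $U$ be uniform on $[0,1)^n$ and independent of $g$. Define
\begin{equation}\label{eq:xi}
\xi:=Q^{-T}\lfloor Q^Tg+U\rfloor\in\sL^*,
\end{equation}
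where the integer part is taken coordinatewise. Let $\nu$ be the law of $\xi$.

\begin{lemma}[Properties of the rounded Gaussian]\label{lem:source}
The measure $\nu$ is symmetric and has the following properties.
\begin{enumerate}
\item For every nonempty closed convex set $K\subseteq\bR^n$,
\begin{equation}\label{eq:conc}
\nu(K)\le\exp\Big(-\tfrac25\big(\bE\dist(g,K)\big)^2\Big).
\end{equation}
\item The ball of center $0$ and radius $5\sqrt n$ has measure at least $19/20$.
\item Every hyperplane has measure less than $2/5$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Projections on a rational subspace]\label{lem:theta}
Let $V$ be a rational subspace of dimension $d$. Then $\nu(u+V^\perp)\le e^{-2\|u\|_2^2/5}$ for every $u\in V$, and
\[
\sum_{u\in P_V\sL^*}e^{-\|u\|_2^2/5}\le4^dH(V).
\]
\end{lemma}

\begin{proof}[Proofs]
See Appendix~\ref{app:lemmas}.
\end{proof}

\subsection{The core of a graded model}

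Fix a graded model and consider the finite set $\sK_0:=\{v\in\sL^*:\|v\|_2\le5\sqrt n\}$.

\begin{definition}[Fibers and core]
An \textbf{$i$-fiber} of a set $A\subseteq\sK_0$ is a \emph{nonempty} set of the form $A\cap(u+V_i^\perp)$ with $u\in V_i$. The set $A$ is \textbf{thick} if, for every $i\in I$, each of its $i$-fibers $F$ satisfies $\nu(F)\ge e^{-2\kappa_i}$. The \textbf{core} $\sK$ is the union of all thick subsets of $\sK_0$.
\end{definition}

Every $i$-fiber of a union contains an $i$-fiber of one of its members. Hence $\sK$ is thick, and it is the largest thick set. The empty set is thick too, so the point is to show that $\sK$ is large.

\begin{proposition}[The core is large and has few fibers]\label{prop:core}
The core is symmetric and $\nu(\sK)\ge9/20$. For every $i$, all $u\in P_{V_i}\sK$ satisfy $\|u\|_2^2\le5\kappa_i$, and the number of $i$-fibers of $\sK$ is at most $e^{\kappa_i}4^{d_i}H(V_i)$.
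\end{proposition}

\begin{proof}
The set $\sK_0$ and the measure $\nu$ are symmetric. So $-\sK$ is thick, and $-\sK=\sK$ by maximality.

Start from $A=\sK_0$. As long as $A$ has, for some $i$, an $i$-fiber of measure less than $e^{-2\kappa_i}$, delete this fiber from $A$. Each step removes at least one point, so the procedure stops. The final set is thick and is therefore contained in $\sK$.

A deletion can make many other fibers light. However, once $A\cap(u+V_i^\perp)$ has been deleted it stays empty. Hence each pair $(i,u)$, with $u\in P_{V_i}\sL^*$, is used at most once. By Lemma~\ref{lem:theta} and the inequality $\min(a,b)\le\sqrt{ab}$, the measure removed at that step is at most
\[
\min\big(e^{-2\kappa_i},\,e^{-2\|u\|_2^2/5}\big)\le e^{-\kappa_i}e^{-\|u\|_2^2/5}.
\]
We sum over $u$ with Lemma~\ref{lem:theta}, then over $i$ with \eqref{eq:kraft}. The total measure removed is at most $1/2$. Since $\nu(\sK_0)\ge19/20$, we get $\nu(\sK)\ge9/20$.

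Finally, let $u\in P_{V_i}\sK$. Thickness gives $e^{-2\kappa_i}\le\nu(u+V_i^\perp)\le e^{-2\|u\|_2^2/5}$, so $\|u\|_2^2\le5\kappa_i$. Each such $u$ contributes at least $e^{-\kappa_i}$ to the sum in Lemma~\ref{lem:theta}, which bounds their number.
\end{proof}

\subsection{Width of the descent cones and uniform recovery}

\begin{definition}[Core norm]
The \textbf{core norm} of the graded model is
\[
R^\star(x):=\max_{v\in\sK}\ls v,x\rs .
\]
\end{definition}

To treat modeling error we also need directions of approximate descent. For $\rho\ge0$, let
\[
T(\kappa,\rho):=\{z\in S(1):\ R^\star(x+z)\le R^\star(x)+\rho\text{ for some }x\in\Sigma(\kappa)\}.
\]

\begin{theorem}[Width of the core norm]\label{th:main}
For every graded model, $R^\star$ is a polyhedral norm and $R^\star\le5\sqrt n\,\|\cdot\|_2$. For every $\kappa$ such that $\Sigma(\kappa)\ne\emptyset$, we have
\begin{equation}\label{eq:main}
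W_{\Sigma(\kappa)}(R^\star)\le18\,\kappa .
\end{equation}
Moreover, $R^\star\le\sqrt{5\kappa}\,\|\cdot\|_2$ on $\Sigma(\kappa)$, and for every $\rho\ge0$,
\begin{equation}\label{eq:rho}
w\big(T(\kappa,\rho)\big)\le\rho+(2+\sqrt5)\sqrt\kappa .
\end{equation}
\end{theorem}

With the grading \eqref{eq:Z}, inequality \eqref{eq:main} is the bound \eqref{eq:intro}.

\begin{proof}
The core is finite and symmetric. Its measure exceeds $2/5$, so by Lemma~\ref{lem:source} it lies in no hyperplane. Hence $R^\star$ is a polyhedral norm. The two upper bounds on $R^\star$ follow from $\sK\subseteq\sK_0$ and from the bound on $P_{V_i}\sK$ in Proposition~\ref{prop:core}.

Let $\sF$ be the family of all $i$-fibers of $\sK$ with $\kappa_i\le\kappa$. By Proposition~\ref{prop:core} and \eqref{eq:kraft},
\[
|\sF|\le\sum_{i:\,\kappa_i\le\kappa}e^{2\kappa_i}\,4^{d_i}H(V_i)e^{-\kappa_i}\le e^{2\kappa}.
\]
Every $F\in\sF$ satisfies $\nu(\conv F)\ge\nu(F)\ge e^{-2\kappa}$. So \eqref{eq:conc} gives $\bE\dist(g,\conv F)\le\sqrt{5\kappa}$. Distance functions are $1$-Lipschitz, and Fact~\ref{fact:gauss} yields
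\begin{equation}\label{eq:maxdist}
\bE\max_{F\in\sF}\dist(g,\conv F)\le\sqrt{5\kappa}+\sqrt{2\log|\sF|}\le(2+\sqrt5)\sqrt\kappa .
\end{equation}

Now let $z\in T(\kappa,\rho)$. There are $i$ with $\kappa_i\le\kappa$ and $x\in V_i$ such that $R^\star(x+z)\le R^\star(x)+\rho$. Choose $v_0\in\sK$ with $\ls v_0,x\rs=R^\star(x)$, and set $F:=\sK\cap(v_0+V_i^\perp)\in\sF$. Since $x\in V_i$, every $v\in\conv F$ satisfies $\ls v,x\rs=R^\star(x)$. Therefore
\[
\ls v,z\rs=\ls v,x+z\rs-R^\star(x)\le R^\star(x+z)-R^\star(x)\le\rho .
\]
Taking for $v$ the point of $\conv F$ nearest to $g$, we obtain
\[
\ls g,z\rs\le\rho+\|g-v\|_2\le\rho+\max_{F'\in\sF}\dist(g,\conv F').
\]
The right side does not depend on $z$, so \eqref{eq:rho} follows from \eqref{eq:maxdist}.

Finally, $R^\star$ is a norm and $\Sigma(\kappa)$ is stable under multiplication by real scalars. Hence $\sT_{R^\star}(\Sigma(\kappa))\cap S(1)=T(\kappa,0)$. As $(2+\sqrt5)^2<18$, this proves \eqref{eq:main}.
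\end{proof}

\begin{theorem}[Exact and robust uniform recovery]\label{th:recovery}
Let $R^\star$ be the core norm of a graded model, let $\Sigma(\kappa)\neq\emptyset$, and let $M$ be a Gaussian matrix.
\begin{enumerate}
\item Let $t>0$ and $m>1+(\sqrt{18\kappa}+t)^2$. With probability at least $1-e^{-t^2/2}$, every $x_0\in\Sigma(\kappa)$ is the unique solution of \eqref{eq:min} with $R=R^\star$ and $y=Mx_0$.
\item Let $m\ge500\kappa$. With probability at least $1-e^{-m/32}$, the following holds for all $x_0\in\bR^n$, $\eta\ge0$ and $y$ such that $\|y-Mx_0\|_2\le\eta$. Every minimizer $x^*$ of $R^\star$ on $\{x:\|Mx-y\|_2\le\eta\}$ satisfies
\begin{equation}\label{eq:robust}
\|x^*-x_0\|_2\le4\eta+\frac{2}{\sqrt\kappa}\inf_{x\in\Sigma(\kappa)}R^\star(x_0-x).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Under the first hypothesis, Fact~\ref{fact:gordon} and \eqref{eq:main} show that $\ker M$ misses $T(\kappa,0)$ with the stated probability. This is uniform recovery.

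Under the second hypothesis, $m\ge500\log8>1000$, so $\sqrt{m-1}\ge0.999\sqrt m$. By \eqref{eq:rho}, $w(T(\kappa,\sqrt\kappa))\le(3+\sqrt5)\sqrt\kappa\le0.235\sqrt m$. Fact~\ref{fact:gordon} with $t=\sqrt m/4$ shows that, with probability at least $1-e^{-m/32}$,
\begin{equation}\label{eq:event}
\|Mz\|_2\ge\tfrac12\qquad\text{for all }z\in T(\kappa,\sqrt\kappa).
\end{equation}
Assume \eqref{eq:event}. Let $x\in\Sigma(\kappa)$, $\sigma:=R^\star(x_0-x)$ and $z:=x^*-x_0$. Since $x_0$ is feasible, we have $\|Mz\|_2\le2\eta$ and
\[
R^\star(x+z)\le R^\star(x^*)+\sigma\le R^\star(x_0)+\sigma\le R^\star(x)+2\sigma .
\]
If $\|z\|_2>2\sigma/\sqrt\kappa$, dividing by $\|z\|_2$ shows that $z/\|z\|_2\in T(\kappa,\sqrt\kappa)$. Then \eqref{eq:event} gives $\|z\|_2\le4\eta$. In all cases $\|z\|_2\le4\eta+2\sigma/\sqrt\kappa$. It remains to take the infimum over $x$.
\end{proof}

\subsection{Discussion}

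\begin{remark}[Other measurements]
The matrix enters only through Fact~\ref{fact:gordon}. By the matrix deviation inequality of \cite{LMPV17}, Theorem~\ref{th:recovery} holds with the same norm for independent isotropic sub-Gaussian rows. The constants then depend on the sub-Gaussian norm.
\end{remark}

\begin{remark}[Atomic form]\label{rk:atomic}
Suppose that $\Sigma(\kappa)$ spans $\bR^n$, and let
\[
\widetilde R(x):=\min\Big\{\sum_{i:\,\kappa_i\le\kappa}\ \max_{u\in P_{V_i}\sK}\ls u,x_i\rs\ :\ x=\sum_{i:\,\kappa_i\le\kappa}x_i,\ x_i\in V_i\Big\}.
\]
This is an atomic norm with atoms in the model, the class singled out in \cite{TGV}. It satisfies $\widetilde R\ge R^\star$, with equality on $\Sigma(\kappa)$. Its descent cones on $\Sigma(\kappa)$ are therefore contained in those of $R^\star$, and \eqref{eq:main} holds for $\widetilde R$. With this norm, \eqref{eq:min} is a linear program with at most $e^{2\kappa}$ inequalities.
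\end{remark}

\begin{remark}[Combinations of models]
The behavior of compliance under unions, sums and intersections is raised as an open direction in \cite{TGV}. Our bound is stable under all three. For $\sL=\bZ^n$ one has $H(V+V')H(V\cap V')\le H(V)H(V')$, with $H(\{0\})=1$ \cite{SV90}. With the natural lists of subspaces in \eqref{eq:Z}, it follows that
\[
Z(\Sigma\cup\Sigma')\le Z(\Sigma)+Z(\Sigma'),\qquad
\max\big(Z(\Sigma+\Sigma'),Z(\Sigma\cap\Sigma')\big)\le Z(\Sigma)Z(\Sigma').
\]
In particular, the bound \eqref{eq:intro} for a sum of two models is at most the sum of their bounds. No incoherence between the two models is needed to recover the sum.
\end{remark}

\section{The examples of coherent dictionaries, piecewise constant signals and beyond}\label{sec:examples}

Each statement below is obtained by exhibiting a grading and applying Section~\ref{sec:construction}. The proofs are in Appendix~\ref{app:examples}.

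\subsection{Sparsity in a coherent dictionary}

Let $D=(a_1,\dots,a_p)$ be a dictionary of nonzero atoms in $\bR^n$. Let $\Sigma_k^D$ be the set of linear combinations of at most $k$ atoms.

\begin{theorem}[A near-optimal norm for a dictionary]\label{th:dico}
Suppose that the atoms belong to an admissible lattice and have Euclidean norm at most $B$. Set $\kappa_k:=k\log(12epB/k)$. There is a polyhedral norm $R^\star$ such that, for all $1\le k\le p$,
\[
W_{\Sigma_k^D}(R^\star)\le18\,\kappa_k ,
\]
and Theorem~\ref{th:recovery} holds with $\Sigma_k^D$ and $\kappa_k$ in place of $\Sigma(\kappa)$ and $\kappa$. If, in addition, some $r\ge k$ atoms form an injective matrix with condition number at most $2$, then
\begin{equation}\label{eq:optdico}
W_{\Sigma_k^D}(R^\star)\le C\,\frac{\log(12epB/k)}{\log(2r/k)}\,\inf_RW_{\Sigma_k^D}(R),
\end{equation}
where the infimum is over all regularizers that are finite on $\Sigma_k^D$.
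\end{theorem}

Rescaling the dictionary does not change the model, so the hypothesis covers the two following cases.
\begin{itemize}
\item \textbf{Finite precision.} If the entries of $D$ lie in $2^{-b}\bZ\cap[-1,1]$, take $\sL=\bZ^n$ and $B=2^b\sqrt n$. The dictionary may be arbitrarily redundant and coherent, and may have exact linear dependencies.
\item \textbf{Real bases.} If $D$ is any real invertible matrix, take $Q=D/\sigma_{\min}(D)$. Then $B$ can be taken equal to the condition number of $D$, which enters only through its logarithm.
\end{itemize}
The ratio in \eqref{eq:optdico} is bounded whenever $pB/k$ is at most a fixed power of $r/k$. This holds, for example, when $k\le\sqrt n$ and $D$ is a dictionary of polynomial size and logarithmic precision that contains a basis with condition number at most $2$.

A small value of $B$ does not imply good conditioning. For $a_1=e_1$ and $a_j=e_j-2e_{j-1}$ we have $B=\sqrt5$, while $\sum_{j\le k}2^{1-j}a_j=2^{1-k}e_k$.

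The guarantee for compressible signals takes its familiar form. Apply \eqref{eq:robust} with $\kappa=k\kappa_1\ge\kappa_k$, and use $R^\star(a_j)\le\sqrt{5\kappa_1}\|a_j\|_2$. If $m\ge500k\log(12epB)$, then with probability at least $1-e^{-m/32}$, every $x_0=\sum_j\alpha_ja_j$ satisfies
\[
\|x^*-x_0\|_2\le4\eta+\frac{2\sqrt5}{\sqrt k}\min_{|S|=k}\sum_{j\notin S}|\alpha_j|\,\|a_j\|_2 .
\]

\subsection{Piecewise constant signals on a graph}

Consider a connected graph with $n\ge2$ vertices and $p$ edges. Let $\Sigma_s^\nabla$ be the set of $x\in\bR^n$ such that $x_a\ne x_b$ for at most $s$ edges $\{a,b\}$. The values of $x$ are arbitrary real numbers, and the jumps need not be separated.

\begin{theorem}[A near-optimal norm for gradient sparsity]\label{th:graph}
Set $\kappa_s:=2s\log(7ep/s)$. There is a polyhedral norm $R^\star$ such that, for all $1\le s\le p$,
\[
W_{\Sigma_s^\nabla}(R^\star)\le18\,\kappa_s,
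\]
and Theorem~\ref{th:recovery} holds with $\Sigma_s^\nabla$ and $\kappa_s$ in place of $\Sigma(\kappa)$ and $\kappa$. If all degrees are at most $\Delta\le s$, then
\[
W_{\Sigma_s^\nabla}(R^\star)\le C\Delta\,\inf_RW_{\Sigma_s^\nabla}(R),
\]
where the infimum is over all regularizers that are finite on $\Sigma_s^\nabla$.
\end{theorem}

On the path this gives $O(s\log(en/s))$ measurements. It improves on the $\sqrt{sn}$ needed by total variation. It also improves on the $O(s\log^2n)$ obtained from the $\ell^1$-norm in the Haar basis, where these signals are $O(s\log n)$-sparse.

\subsection{Generative models and arbitrary cones}

\begin{corollary}[ReLU generative models]\label{cor:relu}
Let $G:\bR^k\to\bR^n$ be a composition of $L$ affine maps, each possibly followed by a coordinatewise positive part. Suppose that all layer dimensions, including $k$ and $n$, are at most $q$, and that all weights and biases lie in $2^{-b}\bZ\cap[-1,1]$. There is a polyhedral norm $R^\star$ with the following property. If $M$ is a Gaussian matrix with
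\[
m\ge CkL\big(b+\log(q+1)\big),
\]
then with probability at least $1-e^{-m/32}$, the minimization in Theorem~\ref{th:recovery}(2) gives $\|x^*-x_0\|_2\le4\eta$ for all $x_0\in G(\bR^k)$. In particular, noiseless recovery is exact.
\end{corollary}

Only the weights are quantized, and the latent variable ranges over all of $\bR^k$. For $b=O(\log q)$ this is the rate obtained in \cite{BJPD17} with a non-convex decoder.

The robustness in \eqref{eq:robust} lets us treat any cone by rational approximation. Let $\sN_\Sigma(\varepsilon)$ be the smallest number of unit vectors that form an $\varepsilon$-net of $\Sigma\cap S(1)$.

\begin{corollary}[Arbitrary cones]\label{cor:real}
Let $\Sigma\subseteq\bR^n$ be any cone that contains a nonzero vector. There is a polyhedral norm $R^\star$ with the following property for every integer $j\ge1$. If $M$ is a Gaussian matrix with
\[
m\ge500\log\big(16\,n\,4^j\,\sN_\Sigma(2^{-j}n^{-1/2})\big),
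\]
then with probability at least $1-e^{-m/32}$, the minimization in Theorem~\ref{th:recovery}(2) gives
\[
\|x^*-x_0\|_2\le4\eta+2^{3-j}\|x_0\|_2\qquad\text{for all }x_0\in\Sigma .
\]
\end{corollary}

For $N$ real subspaces of dimension $d$ we have $\sN_\Sigma(\varepsilon)\le N(3/\varepsilon)^d$. A relative error $\varepsilon\le1/2$ then costs $O(d\log(n/\varepsilon)+\log N)$ measurements, with one norm for all $\varepsilon$. For an arbitrary real dictionary with $p\ge n$, a relative error $p^{-10}$ costs $O(k\log p)$ measurements.

\section{Discussion and future work}

We constructed a convex regularizer directly from a rational union of subspaces. Its uniform recovery guarantee has the same order as the general guarantee for the non-convex decoder whenever $\log H=O(d+\log N)$. In this regime, coherence and overlaps between the subspaces are not obstacles to convex recovery, although they can defeat particular norms such as $\ell^1$-synthesis or total variation.

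The main question left open is whether the height can be removed. We do not know whether every union of $N$ \emph{real} subspaces of dimension $d$ has a norm with $W_\Sigma(R)=O(d+\log N)$. Our method does not reach this statement. The projection of a lattice on a generic real subspace is injective, so all fibers are single points, and the heights of rational approximations diverge as the precision grows.

The second question is computational. For $\sL=\bZ^n$ the deletion runs over $e^{O(n)}$ points, and the linear program of Remark~\ref{rk:atomic} has a size exponential in $\kappa$. The proof of Theorem~\ref{th:main} applies to any symmetric thick set that spans $\bR^n$. It would be useful to identify the models that have such a set with a short description.

Finally, our optimality statements hold up to constant factors and concern the Gaussian width. We have not determined exact maximizers of a compliance measure, nor the RIP constants of the core norm.

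\appendix
\section{Appendices}

\subsection{Known results used in the proofs}

\begin{fact}[Gaussian concentration, {\cite[Theorem 5.5 and Section 2.5]{BLM13}}]\label{fact:gauss}
If $f:\bR^n\to\bR$ is $1$-Lipschitz, then $\bE e^{\lambda(f(g)-\bE f(g))}\le e^{\lambda^2/2}$ for all $\lambda\in\bR$. Consequently, for $1$-Lipschitz functions $f_1,\dots,f_J$,
\[
\bE\max_jf_j(g)\le\max_j\bE f_j(g)+\sqrt{2\log J}.
\]
\end{fact}

\begin{fact}[Hoeffding's lemma, {\cite[Lemma 2.2]{BLM13}}]\label{fact:hoeffding}
A centered random variable $X$ with values in an interval of length $1$ satisfies $\bE e^{\lambda X}\le e^{\lambda^2/8}$ for all $\lambda\in\bR$.
\end{fact}

\begin{fact}[Gordon's theorem, \cite{Gor88}, {\cite[Proposition 3.3]{Tro15}}]\label{fact:gordon}
Let $T\subseteq S(1)$ be nonempty, let $M$ be a Gaussian matrix and let $t>0$. With probability at least $1-e^{-t^2/2}$,
\[
\inf_{z\in T}\|Mz\|_2\ge\frac{\sqrt{m-1}-w(T)-t}{\sqrt m}.
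\]
\end{fact}

\begin{fact}[Poisson summation, see \cite{Ban93}]\label{fact:poisson}
Let $\Lambda$ be a lattice of covolume $H$ in a Euclidean space of dimension $d$, with dual lattice $\Lambda^*$. For every $s>0$,
\[
\sum_{u\in\Lambda^*}e^{-\pi\|u\|_2^2/s^2}=Hs^d\sum_{z\in\Lambda}e^{-\pi s^2\|z\|_2^2}.
\]
\end{fact}

\begin{fact}[Width of sparse vectors, {\cite[Lemma 2.3]{PV13}}]\label{fact:sparse}
For $1\le k\le r$, the set $B_{r,k}$ of $k$-sparse vectors in the Euclidean unit ball of $\bR^r$ satisfies $w(B_{r,k})^2\ge ck\log(2r/k)$.
\end{fact}

\subsection{Proofs for Sections~\ref{sec:setting} and~\ref{sec:construction}}\label{app:lemmas}

We use repeatedly that $Q^TQ\succeq I$, and that $Q^{-1}$ and $Q^{-T}$ have operator norm at most $1$.

\begin{proof}[Proof of Lemma~\ref{lem:height}]
Write a $\bZ$-basis of $V\cap\sL$ as $E=QY$, where $Y$ is an integer matrix of rank $d$. Then $E^TE\succeq Y^TY$, and $\det(Y^TY)$ is a positive integer. So $H(V)\ge1$. The $b_j$ generate a sublattice of finite index of $V\cap\sL$. Its covolume is at least $H(V)$, and it is at most $\prod_j\|b_j\|_2$ by Hadamard's inequality.
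\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:source}]
Put $h:=Q^Tg$ and $\zeta:=\lfloor h+U\rfloor$, so that $\xi-g=Q^{-T}(\zeta-h)$. Given $g$, the $\zeta_j$ are independent, take values in $\{\lfloor h_j\rfloor,\lceil h_j\rceil\}$ and have mean $h_j$. These properties determine their conditional law, and they are preserved by a change of sign. Hence $\nu$ is symmetric. By Fact~\ref{fact:hoeffding}, for every $\theta\in\bR^n$,
\begin{equation}\label{eq:hoeff}
\bE\big[e^{\ls\theta,\xi-g\rs}\,\big|\,g\big]=\bE\big[e^{\ls Q^{-1}\theta,\zeta-h\rs}\,\big|\,g\big]\le e^{\|\theta\|_2^2/8}.
\end{equation}

\emph{Item 1.} Let $f(g):=\dist(g,K)$ and $\mu:=\bE f(g)$. Since $K$ is closed and convex, for each $g$ there is a unit vector $e$ such that $\ls e,v-g\rs\ge f(g)$ for all $v\in K$, provided $g\notin K$. Markov's inequality and \eqref{eq:hoeff} with $\theta=\lambda e$ give, for $\lambda\ge0$,
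\[
\bP(\xi\in K\,|\,g)\le e^{-\lambda f(g)+\lambda^2/8}.
\]
This bound is trivial if $g\in K$. The function $f$ is $1$-Lipschitz, so Fact~\ref{fact:gauss} yields
\[
\nu(K)\le\exp\big(-\lambda\mu+\lambda^2/2+\lambda^2/8\big).
\]
The choice $\lambda=4\mu/5$ gives \eqref{eq:conc}.

\emph{Item 2.} Given $g$, the $\zeta_j-h_j$ are independent and centered, with variance at most $1/4$. Hence $\bE\|\xi\|_2^2=n+\bE\|\xi-g\|_2^2\le5n/4$. By Markov's inequality, $\bP(\|\xi\|_2^2>25n)\le1/20$.

\emph{Item 3.} The covariance of $h$ is $Q^TQ\succeq I$. So $h$ has the law of $h'+h''$, where $h'$ is standard Gaussian and $h''$ is an independent Gaussian vector. Given $h''$ and $U$, the variables $\lfloor h_j'+h_j''+U_j\rfloor$ are independent. Each takes any given value with probability at most $(2\pi)^{-1/2}$, since this bounds the Gaussian measure of an interval of length $1$. The event that $\xi$ lies in a given hyperplane is a linear equation $\ls a,\zeta\rs=\beta$ with some $a_j\ne0$. Conditioning also on the other coordinates leaves at most one possible value for $\zeta_j$. So the probability is at most $(2\pi)^{-1/2}<2/5$.
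\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:theta}]
For $u\in V$, Jensen's inequality gives $\bE\dist(g,u+V^\perp)=\bE\|P_Vg-u\|_2\ge\|u\|_2$. The first claim then follows from \eqref{eq:conc}.

Let $\Lambda:=V\cap\sL$, and let $\Lambda^*$ be its dual lattice in $V$. For $v\in\sL^*$ and $z\in\Lambda$ we have $\ls P_Vv,z\rs=\ls v,z\rs\in\bZ$. Hence $P_V\sL^*\subseteq\Lambda^*$. By Fact~\ref{fact:poisson} with $s^2=5\pi$,
\begin{equation}\label{eq:poisson}
\sum_{u\in P_V\sL^*}e^{-\|u\|_2^2/5}\le H(V)\,(5\pi)^{d/2}\sum_{z\in\Lambda}e^{-5\pi^2\|z\|_2^2}.
\end{equation}
The subspace $Q^{-1}V$ has dimension $d$, so there is a set $J$ of $d$ coordinates such that the restriction to $J$ is injective on it. The map $z\mapsto(Q^{-1}z)_J$ sends $\Lambda$ injectively into $\bZ^d$ and does not increase the Euclidean norm. The right side of \eqref{eq:poisson} is therefore at most
\[
H(V)\Big(\sqrt{5\pi}\sum_{l\in\bZ}e^{-5\pi^2l^2}\Big)^d\le H(V)\,(3.97\times1.001)^d\le4^dH(V).\qedhere
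\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:examples}}\label{app:examples}

If $\Sigma\subseteq\Sigma(\kappa)$, then $W_\Sigma(R^\star)\le W_{\Sigma(\kappa)}(R^\star)$, and the conclusions of Theorem~\ref{th:recovery} hold for $\Sigma$. For the upper bounds it is therefore enough to check \eqref{eq:kraft}.

\begin{proof}[Proof of Theorem~\ref{th:dico}]
For a nonempty set $S\subseteq\{1,\dots,p\}$ of size $k$, let $V_S$ be the span of $(a_j)_{j\in S}$, and give it the complexity $\kappa_k$. Extract a basis of $V_S$ from these atoms. Lemma~\ref{lem:height} and $B\ge1$ give $4^{\dim V_S}H(V_S)\le(4B)^k$. Since $\binom pk\le(ep/k)^k$, the sum in \eqref{eq:kraft} is at most
\[
\sum_{k=1}^p\Big(\frac{4epB}{k}\Big)^ke^{-\kappa_k}=\sum_{k=1}^p3^{-k}\le\frac12 .
\]
As $\Sigma_k^D\subseteq\Sigma(\kappa_k)$, the first claims follow.

For \eqref{eq:optdico}, let $D_0$ be the matrix of the $r$ given atoms, rescaled so that $\|\alpha\|_2\le\|D_0\alpha\|_2\le2\|\alpha\|_2$ for all $\alpha$. The set $\frac12D_0B_{r,k}$ lies in $\Sigma_k^D$ and in the unit ball. Since $\Sigma_k^D$ is a symmetric cone, and by the Sudakov--Fernique inequality,
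\[
w(\Sigma_k^D\cap S(1))\ge\tfrac12w(D_0B_{r,k})\ge\tfrac12w(B_{r,k}).
\]
By \eqref{eq:ideal} and Fact~\ref{fact:sparse}, every $R$ satisfies $W_{\Sigma_k^D}(R)\ge ck\log(2r/k)$. This gives \eqref{eq:optdico}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:graph}]
Take $\sL=\bZ^n$. For a set $S$ of $s\ge1$ edges, let $V_S$ be the space of signals that are constant on each connected component of the graph with $S$ removed. Give it the complexity $\kappa_s$. The number of components is $d:=\dim V_S\le s+1\le2s$, and their indicator vectors form a basis of $V_S$. The component sizes add up to $n\le p+1\le2p$. By Lemma~\ref{lem:height} and the inequality of arithmetic and geometric means,
\[
H(V_S)\le(n/d)^{d/2}\le(2ep/d)^{d/2}\le(ep/s)^s .
\]
The last step uses that $t\mapsto(2ep/t)^{t}$ increases on $(0,2p]$. The sum in \eqref{eq:kraft} is thus at most
\[
\sum_{s=1}^p16^s\Big(\frac{ep}{s}\Big)^{2s}e^{-\kappa_s}=\sum_{s=1}^p\Big(\frac{16}{49}\Big)^s\le\frac12 .
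\]
As $\Sigma_s^\nabla\subseteq\Sigma(\kappa_s)$, the first claims follow.

Suppose now that the degrees are at most $\Delta\le s$, and let $k:=\lfloor s/\Delta\rfloor$. Then $k\Delta\le s\le2k\Delta$ and $s\le p\le\Delta n/2$, so $1\le k\le n/2$. Every $k$-sparse vector belongs to $\Sigma_s^\nabla$. By \eqref{eq:ideal} and Fact~\ref{fact:sparse}, every $R$ satisfies $W_{\Sigma_s^\nabla}(R)\ge ck\log(2n/k)$. On the other hand,
\[
\kappa_s\le4k\Delta\log\big(7en/(2k)\big)\le C\Delta\,k\log(2n/k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:relu}]
The activation pattern of an input $t\in\bR^k$ is the set of neurons whose argument is positive. Once the pattern of the first $l-1$ layers is fixed, the arguments in layer $l$ are fixed affine functions $f_j$ of $t$, at most $q$ in number.

The sets $\{j:f_j(t)>0\}$, $t\in\bR^k$, shatter no set of $k+1$ indices. Indeed, any $k+1$ of the $f_j$ satisfy a nontrivial relation $\sum_j\lambda_jf_j\equiv\beta$ with $\beta$ constant. After a change of sign, either $\beta<0$, or $\beta=0$ and some $\lambda_j$ is positive. In both cases no $t$ realizes the subset $\{j:\lambda_j>0\}$. By Sauer's lemma, layer $l$ has at most $\sum_{j\le k}\binom qj\le(q+1)^k$ patterns. So the network has at most $(q+1)^{kL}$ patterns.

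For a fixed pattern, $(G(t),1)$ is the image of $(t,1)$ under a product of $L$ matrices. Each has at most $q+1$ rows and columns, and entries in $2^{-b}\bZ\cap[-1,1]$, so its operator norm is at most $q+1$. Hence $G(t)$ lies in the span of $k+1$ integer vectors of norm at most $(2^b(q+1))^L$, which depend only on the pattern. We may assume that $G$ is not identically zero. Let $\Sigma$ be the union of those spans that are nonzero. Then $G(\bR^k)\subseteq\Sigma$, and by Lemma~\ref{lem:height},
\[
Z(\Sigma)\le(q+1)^{kL}\,4^{k+1}\big(2^b(q+1)\big)^{L(k+1)} .
\]
Thus $\log(2Z(\Sigma))\le CkL(b+\log(q+1))$. We conclude with the grading \eqref{eq:Z} and Theorem~\ref{th:recovery}(2).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:real}]
Take $\sL=\bZ^n$. For each $j\ge1$, let $\varepsilon_j:=2^{-j}n^{-1/2}$, and fix an $\varepsilon_j$-net of $\Sigma\cap S(1)$ made of $N_j:=\sN_\Sigma(\varepsilon_j)$ unit vectors. For each point $a$ of this net, let $z$ be an integer vector nearest to $2^jna$. Then
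\[
z\ne0,\qquad\|z\|_2\le2^{j+1}n,\qquad\big\|z/(2^jn)-a\big\|_2\le\varepsilon_j/2 .
\]
Give the line $\bR z$ the complexity $\kappa_j:=\log(16n4^jN_j)$. The sum in \eqref{eq:kraft} is at most
\[
\sum_{j\ge1}\frac{N_j\cdot4\cdot2^{j+1}n}{16n4^jN_j}=\sum_{j\ge1}2^{-j-1}=\frac12 .
\]
Let $R^\star$ be the core norm of this graded model. Every $x_0\in\Sigma$ is within Euclidean distance $\frac32\varepsilon_j\|x_0\|_2$ of $\Sigma(\kappa_j)$. Since $R^\star\le5\sqrt n\|\cdot\|_2$, the infimum in \eqref{eq:robust} is at most $\frac{15}{2}2^{-j}\|x_0\|_2$. Finally, $\kappa_j\ge\log64>4$, so $2/\sqrt{\kappa_j}\le1$. The claim follows from Theorem~\ref{th:recovery}(2).
\end{proof}

\end{document}
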